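\documentclass[a4paper,12pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setkomafont{title}{\rmfamily\bfseries}
\setkomafont{disposition}{\rmfamily\bfseries}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OP}{O_\mathbb{P}}
\newcommand{\oP}{o_\mathbb{P}}

\begin{document}

\title{\Large Moment-Based Extreme Quantile Estimation under Approximation
Errors: \\ An Elementary Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Tail estimators often have to be computed from
approximations of the variables of interest. Pere, Ilmonen, and Viitasaari
bounded the resulting error for the moment estimator of the extreme value index
and for the associated extreme quantile estimator. In this article, we give a
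short and elementary proof of their theorem in its full generality. We express
the estimators through the mean and the standard deviation of the log-excesses,
and we track relative errors. The proof uses no limit theorem for the
estimators, and one argument covers every value of the extreme value index.

\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62G30

\section{Introduction}
\label{sec:intro}

In extreme value theory, the tail of a distribution is described by the extreme
value index $\gamma\in\mathbb{R}$. The moment estimator~\cite{dekkers1989}
estimates $\gamma$ regardless of its sign, and it leads to an estimator of
quantiles beyond the range of the data. For background, see~\cite{dehaan2006}.

The sample to which these estimators are applied is often the output of an
earlier estimation step. For instance, it may consist of estimated latent
components, or of Mahalanobis distances based on estimated location and scatter.
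One then has to know how much the errors in the sample move the estimates. Pere,
Ilmonen, and Viitasaari answered this for all $\gamma\in\mathbb{R}$
in~\cite[Theorem 1]{pere2025}, and they applied the result to extreme quantile
regions of elliptical distributions.

In this article, we give a simpler proof of that theorem. The closest earlier
works are \cite{pere2023,pere2025,virta2024}. In \cite{pere2023}, the authors
treated the Hill estimator and its quantile estimator for $\gamma>0$. In
\cite{virta2024}, the authors treated the Hill and moment estimators computed
from estimated latent variables. The proof in \cite{pere2025}, the only earlier
proof of the full theorem that we know, takes four estimates from the argument
of \cite{virta2024}. It combines them with the limit theory of the error-free
estimators and then bounds the absolute error of each estimator term by term.

Our proof of the result, restated as Theorem~\ref{theorem:moment}, rests on two
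observations. First, the estimators are simple functions of three positive
statistics: the threshold, and the mean and the standard deviation of the
log-excesses. A common bound for the relative errors of these three is
immediate, and relative errors pass through products and quotients. Second, this
argument requires only that a few ratios stay bounded, not that they converge.
Boundedness follows from the inequalities of Chebyshev and Markov. As a result,
all that we take from extreme value theory is the characterization~\eqref{eq:erv}
of the domain of attraction, which is already needed to state the theorem.

The article proceeds as follows. Section~\ref{sec:preliminaries} fixes the
notation and defines the estimators. Section~\ref{sec:main} states the theorem
and compares the two proofs. The complete proof is in
Appendix~\ref{appendix:proofs}.

\section{Notations and Preliminaries}
\label{sec:preliminaries}

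Let $Y$ be an almost surely positive random variable with distribution function
$F$. Its tail quantile function $U(t)=\inf\{x: F(x)\geq 1-1/t\}$, $t>1$, is
positive and nondecreasing. The order statistics of a sample
$\bm Y=(Y_1,\ldots,Y_n)$ are written $\bm Y_{1,n}\leq\cdots\leq\bm Y_{n,n}$.
Unspecified limits are taken as $n\to\infty$, and \emph{with high probability}
means with probability tending to one. We write $X_n=\OP(V_n)$ if
$\limsup_n\mathbb{P}(|X_n|>C|V_n|)\to0$ as $C\to\infty$, and $X_n=\oP(1)$ if
$X_n\to0$ in probability. As usual, the variables in such statements need only
be defined with high probability.

For $\gamma\in\mathbb{R}$ and $x>0$, put $\psi_\gamma(x)=\int_1^x
t^{\gamma-1}\,\mathrm{d}t$. This equals $(x^\gamma-1)/\gamma$ for $\gamma\neq0$
and $\ln x$ for $\gamma=0$. The function $\psi_\gamma$ is continuous and
strictly increasing, and $\psi_\gamma(1)=0$. By~\cite[Theorem
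1.1.6]{dehaan2006}, $F$ lies in the maximum domain of attraction
$\mathcal{D}(G_\gamma)$ of the extreme value distribution with index $\gamma$ if
and only if there is a positive function $a$ such that
\begin{equation}\label{eq:erv}
	\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\psi_\gamma(x)
	\quad\text{for all } x>0.
\end{equation}

The estimators use the $k+1$ largest observations, where
\begin{enumerate}[start=1,label={(A\arabic*)}]
	\item $k=k_n\to\infty$ and $k/n\to0$. \label{item:k}
\end{enumerate}
Denote the threshold by $y=\bm Y_{n-k,n}$ and the log-excesses by
$L_j=\ln(\bm Y_{n-j,n}/y)$, $0\leq j<k$. With
$M_n^{(\ell)}=\frac1k\sum_{j=0}^{k-1}L_j^\ell$ and
$\hat\gamma_-=1-\frac12\bigl(1-(M_n^{(1)})^2/M_n^{(2)}\bigr)^{-1}$, the
moment-based estimators~\cite{dekkers1989} of $\gamma$, $a(n/k)$, and $U(1/p)$
are
\begin{gather*}
	\hat\gamma_M(\bm Y)=M_n^{(1)}+\hat\gamma_-,\qquad
	\hat\sigma_M(\bm Y)=yM_n^{(1)}(1-\hat\gamma_-),\\
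	\hat x_p(\bm Y)=y+\hat\sigma_M(\bm Y)\,\psi_{\hat\gamma_M(\bm Y)}(d_n),
	\qquad\text{where } d_n=\frac{k}{np}.
\end{gather*}

We work with the mean $m$ and the standard deviation $s$ of the log-excesses,
\begin{equation*}
	m=\frac1k\sum_{j=0}^{k-1}L_j,\qquad
	s^2=\frac1k\sum_{j=0}^{k-1}(L_j-m)^2,
	\qquad\text{and we set}\quad v=\frac12\left(1+\frac{m^2}{s^2}\right).
\end{equation*}
Since $M_n^{(2)}=m^2+s^2$, we have $1-\hat\gamma_-=v$. Hence, abbreviating
$g=\hat\gamma_M(\bm Y)$ and $\sigma=\hat\sigma_M(\bm Y)$,
\begin{equation}\label{eq:representation}
	g=m+1-v,\qquad \sigma=ymv,\qquad
	\hat x_p(\bm Y)=y+\int_1^{d_n}\sigma t^{g-1}\,\mathrm{d}t.
\end{equation}

\section{Main Results}
\label{sec:main}

We now state the theorem, with the same assumptions and conclusions as
in~\cite{pere2025}. The distribution $F$ need not be continuous, and the
approximations may depend on the true sample and on each other in any way.

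\begin{theorem}[\cite{pere2025}, Theorem 1]\label{theorem:moment}
	Let $\bm Y=(Y_1,\ldots,Y_n)$ consist of i.i.d.\ almost surely positive
	variables with distribution $F\in\mathcal{D}(G_\gamma)$,
	$\gamma\in\mathbb{R}$, and assume~\ref{item:k}. Let the approximations
	$\hat{\bm Y}=(\hat Y_1,\ldots,\hat Y_n)$ and the sequence $h_n$ satisfy
	\begin{equation}\label{eq:error-cond}
		\max_{0\leq j\leq k}
		\left|\frac{\hat{\bm Y}_{n-j,n}}{\bm Y_{n-j,n}}-1\right|=\OP(h_n)
		\qquad\text{and}\qquad z_n=\frac{h_nU(n/k)}{a(n/k)}\to0.
	\end{equation}
	Then
	\begin{align}
		\hat\gamma_M(\hat{\bm Y})-\hat\gamma_M(\bm Y)&=\OP(z_n),
		\label{eq:index-error}\\
		\frac{\hat{\bm Y}_{n-k,n}-\bm Y_{n-k,n}}{a(n/k)}&=\OP(z_n),
		\label{eq:threshold-error}\\
		\frac{\hat\sigma_M(\hat{\bm Y})-\hat\sigma_M(\bm Y)}{a(n/k)}&=\OP(z_n).
		\label{eq:scale-error}
	\end{align}
	Assume in addition that
	\begin{enumerate}[start=2,label={(A\arabic*)}]
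		\item $p=p_n$ satisfies $np=o(k)$ and $\ln(np)=o(\sqrt k)$,
		\label{item:p}
		\item $\sqrt k\,(\hat\gamma_M(\bm Y)-\gamma)=\OP(1)$ and
		$\sqrt k\,z_n=O(1)$. \label{item:rate}
	\end{enumerate}
	Then, with $q_\gamma(x)=\int_1^x t^{\gamma-1}\ln t\,\mathrm{d}t$,
	\begin{equation}\label{eq:quantile-error}
		\frac{\hat x_p(\hat{\bm Y})-\hat x_p(\bm Y)}{a(n/k)\,q_\gamma(d_n)}
		=\OP(z_n).
	\end{equation}
\end{theorem}

The next two remarks describe what our proof removes and what it borrows.

\begin{remark}
	The proof in~\cite{pere2025} refers to the proof
	of~\cite[Theorem 2]{virta2024} for the error in the ratio
	$(M_n^{(1)})^2/M_n^{(2)}$, and for keeping the true and the perturbed ratio
	away from one. It also uses the following results from~\cite{dehaan2006}:
	the limits of the normalized moments (Lemma 3.5.1), the consistency of
	$\hat\sigma_M$ (Theorem 4.2.1), uniform inequalities for extended regular
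	variation (Theorem B.2.18), and the behavior of $U$ and $a$ for each sign of
	$\gamma$ (Lemma 1.2.9). Finally, it uses the three asymptotic forms of
	$q_\gamma$. None of these is used or reproved below.

	The estimates for the ratio are replaced by the triangle inequality and
	Chebyshev's inequality for $s$. The size of $\sigma$ relative to $a(n/k)$ is
	never needed, because of a cancellation: the relative error of $\sigma=ymv$
	is $\OP(h_n/m)$, so its absolute error is $\OP(h_nyv)$.
\end{remark}

\begin{remark}
	The individual ingredients are classical. The quantities $1-v$ and $mv$ are
	the method of moments estimators of the generalized Pareto
	parameters~\cite{hosking1987}, applied to the log-excesses. The error bound
	for the Hill estimator $m$ is as in~\cite{pere2023,virta2024}. The integral
	form of the extrapolation term is standard, see~\cite[Section
	4.3]{dehaan2006}, and it is also used in~\cite{pere2025}. The three order
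	statistics in the proof of Lemma~\ref{lemma:bounded} are those of Pickands'
	estimator~\cite{pickands1975}, and~\eqref{eq:chebyshev} is a crude quantile
	version of the mean--median inequality of~\cite{hotelling1932}. Our
	contribution is to combine them so that the limit theory is not needed.
\end{remark}

\appendix

\section{Proofs of Section \ref{sec:main}}
\label{appendix:proofs}

Write $U_n=U(n/k)$, $a_n=a(n/k)$, and $c_n=a_n/U_n$, so that $h_n=c_nz_n$. We
begin with a lemma that concerns only the error-free sample.

\begin{lemma}\label{lemma:bounded}
	Let $\bm Y$ and $k$ be as in Theorem~\ref{theorem:moment}. Then $m,s>0$ with
	high probability, and each of $y/U_n$, $c_n/m$, $m/s$, and $m$ is $\OP(1)$.
\end{lemma}

\begin{proof}
	Since $U$ is positive, \eqref{eq:erv} gives
	\begin{equation*}
		\frac{U(t)}{a(t)}\geq\frac{U(t)-U(t/2)}{a(t)}\to-\psi_\gamma(1/2)>0,
		\qquad t\to\infty.
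	\end{equation*}
	Thus $a(t)/U(t)$ is bounded for large $t$. In particular, $c_n=O(1)$.

	We may take $Y_i=U(Z_i)$, where the $Z_i$ are i.i.d.\ with
	$\mathbb{P}(Z_i>t)=1/t$, $t\geq1$. For fixed $w>0$ and large $n$, the number
	of $Z_i$ above $wn/k$ is binomial with mean $k/w$, so it is
	$(k/w)(1+\oP(1))$ by Chebyshev's inequality. Hence, for $x\in\{1,2,4\}$ and
	$0<w<x<w'$, with high probability
	$U(wn/k)\leq\bm Y_{n-\lfloor k/x\rfloor,n}\leq U(w'n/k)$.
	Applying~\eqref{eq:erv} and letting $w,w'\to x$, we get
	\begin{equation*}
		W_x:=\bm Y_{n-\lfloor k/x\rfloor,n}/U_n
		=1+c_n\bigl(\psi_\gamma(x)+\oP(1)\bigr).
	\end{equation*}
	In particular, $y/U_n=W_1=1+\oP(1)$.

	Put $A=L_{\lfloor k/2\rfloor}=\ln(W_2/W_1)$ and
	$B=L_{\lfloor k/4\rfloor}=\ln(W_4/W_1)$. With high probability, the three
	$W_x$ lie in a fixed compact subinterval of $(0,\infty)$. As $\psi_\gamma$
	is strictly increasing, the mean value theorem for the logarithm gives a
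	constant $C$ such that, with high probability,
	\begin{equation*}
		c_n/C\leq A\leq Cc_n\qquad\text{and}\qquad B-A\geq c_n/C.
	\end{equation*}
	At least $k/4$ of the $L_j$ are $\geq A$, and at least $k/4$ are $\leq A$.
	One of these two groups lies at distance at least $|A-m|$ from $m$, so
	$s^2\geq(A-m)^2/4$. The same holds for $B$, and therefore
	\begin{equation}\label{eq:chebyshev}
		|A-m|\leq2s\qquad\text{and}\qquad|B-m|\leq2s.
	\end{equation}
	Moreover, all $L_j$ are nonnegative and at least half of them are $\geq A$.
	Thus, with high probability,
	\begin{equation*}
		m\geq\frac A2\geq\frac{c_n}{2C},\qquad
		s\geq\frac{B-A}{4}\geq\frac{c_n}{4C},\qquad
		\frac ms\leq2+\frac As\leq2+4C^2.
	\end{equation*}

	It remains to bound $m$ from above. By~\eqref{eq:erv} and the boundedness of
	$a/U$, there is $K>0$ such that $U(2t)\leq2^KU(t)$ for large $t$. Iterating
	gives $U(tx)\leq(2x)^KU(t)$ for large $t$ and all $x\geq1$. Now
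	$m+\ln W_1\leq T:=\frac1k\sum_{i=1}^n\max\{\ln(Y_i/U_n),0\}$, and for large
	$n$,
	\begin{equation*}
		\mathbb{E}T=\int_1^\infty\ln\frac{U(xn/k)}{U(n/k)}\,
		\frac{\mathrm{d}x}{x^2}
		\leq K\int_1^\infty\frac{\ln(2x)}{x^2}\,\mathrm{d}x<\infty.
	\end{equation*}
	Markov's inequality gives $m=\OP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:moment}]
	We may assume $h_n\geq0$. A hat on $L_j,y,m,s,v,g$, or $\sigma$ means that
	the quantity is computed from $\hat{\bm Y}$. Set $\delta=h_n/m$.
	Lemma~\ref{lemma:bounded} gives $v=\OP(1)$ and
	\begin{equation}\label{eq:delta}
		\delta=\OP(z_n),\quad h_n=\OP(\delta),\quad
		\frac{h_n}{s}=\OP(\delta),\quad
		\sigma\delta=h_nyv=\OP(a_nz_n).
	\end{equation}
	In particular, $\delta=\oP(1)$ and $h_n\to0$.

	By~\eqref{eq:error-cond}, we have $\hat y-y=\OP(h_ny)=\OP(a_nz_n)$, which
	is~\eqref{eq:threshold-error}. Taking logarithms in~\eqref{eq:error-cond}
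	gives $\varepsilon:=\max_{j<k}|\hat L_j-L_j|=\OP(h_n)$. Clearly
	$|\hat m-m|\leq\varepsilon$. Also $|\hat s-s|\leq\varepsilon$, because the
	standard deviation is a seminorm on $\mathbb{R}^k$ dominated by the maximum
	norm. Hence, by~\eqref{eq:delta}, each of
	\begin{equation*}
		\hat y/y,\qquad\hat m/m,\qquad\hat s/s
	\end{equation*}
	is $1+\OP(\delta)$. Since $\delta=\oP(1)$, a relative error of order
	$\OP(\delta)$ is preserved under products, quotients, and sums of positive
	quantities. So the estimators are defined with high probability, and
	$\hat v/v$ and $\hat\sigma/\sigma$ are $1+\OP(\delta)$ as well.
	By~\eqref{eq:representation},
	\begin{equation*}
		\hat g-g=(m+v)\,\OP(\delta)=\OP(\delta)
		\qquad\text{and}\qquad\hat\sigma-\sigma=\OP(\sigma\delta).
	\end{equation*}
	In view of~\eqref{eq:delta}, this proves~\eqref{eq:index-error}
	and~\eqref{eq:scale-error}.

	For~\eqref{eq:quantile-error}, we compare the integrands
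	in~\eqref{eq:representation}. For $t\geq1$,
	\begin{equation*}
		\left|\ln\frac{\hat\sigma t^{\hat g-1}}{\sigma t^{g-1}}\right|
		\leq\eta\,(1+\ln t),\qquad\text{where }
		\eta=\left|\ln\frac{\hat\sigma}{\sigma}\right|+|\hat g-g|=\OP(\delta).
	\end{equation*}
	By~\ref{item:p}, $d_n\to\infty$ and $\ln d_n=\ln k-\ln(np)=o(\sqrt k)$.
	By~\ref{item:rate}, $\eta$ and $g-\gamma$ are $\OP(1/\sqrt k)$. Thus, with
	high probability, $\eta(1+\ln d_n)\leq1$ and $|g-\gamma|\ln d_n\leq1$. On
	this event $t^g\leq e\,t^\gamma$ for $1\leq t\leq d_n$, and the inequality
	$|e^u-1|\leq2|u|$, $|u|\leq1$, yields
	\begin{equation*}
		\bigl|\hat x_p(\hat{\bm Y})-\hat x_p(\bm Y)\bigr|
		\leq|\hat y-y|
		+2e\,\sigma\eta\int_1^{d_n}t^{\gamma-1}(1+\ln t)\,\mathrm{d}t.
	\end{equation*}
	Both $|\hat y-y|$ and $\sigma\eta$ are $\OP(a_nz_n)$. Since $1\leq\ln t$ for
	$t\geq e$, the integral is at most $\psi_\gamma(e)+2q_\gamma(d_n)$. Finally,
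	$q_\gamma(d_n)\geq q_\gamma(e)>0$ for large $n$. The right-hand side is
	therefore $\OP(a_nz_nq_\gamma(d_n))$, which proves~\eqref{eq:quantile-error}.
\end{proof}

\end{document}
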